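# Counting Cuts Above the Average: Sharp Bounds at the Edwards Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Zhang proved by a fourth moment inequality that, in any graph with $N$ vertices and nonnegative weights, more than 1.2% of the cuts carry at least a fraction $\frac12+\frac{0.0036}{N}$ of the total weight. We determine how far the constant 0.0036 can be raised. Every constant below $1/2$ is reached by a proportion of the cuts that is bounded away from zero. At $1/2$ the worst-case proportion has order $N^{-1/2}$, and above $1/2$ it can be zero.

For simple unweighted graphs with $m$ edges we count the cuts that attain the Edwards bound $\frac m2+\frac{\sqrt{8m+1}-1}{8}$. Up to absolute constants, their proportion is $((k+1)/m)^{1/4}$, where $k$ is the edit distance to a clique with isolated vertices. For all sufficiently large $N$, we find the exact minimum number of such cuts in a graph with $N$ vertices. The minimizer is unique, and it is an odd clique with a four-cycle attached, plus an isolated vertex when $N$ is even.

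**Keywords:** probability of small deviation, maximum cut, Edwards bound, Rademacher chaos.

**MSC subject classification:** 60E15, 05C35, 60C05.

## 1 Introduction

Let $G=(V,E)$ be a graph with $N\ge2$ vertices and nonnegative edge weights of total $w(E)$. Let $W$ be the weight of a cut chosen uniformly among the $2^{N-1}$ unordered bipartitions of $V$. We study lower bounds on

$$\mathrm{Prob}\{W\ge \mathsf E[W]+a\},\qquad \mathsf E[W]=\tfrac12w(E).$$

As an application of their moment inequalities, He, Zhang and Zhang [9, Section 4] showed that

$$\mathrm{Prob}\Big\{W\ge\Big(\frac12+\frac{0.0036}{N}\Big)w(E)\Big\}>1.2\%. \tag{1.1}$$

They were motivated by two questions: how many cuts beat the average, and by how much can the average be beaten? We combine the two, and ask how many cuts remain as $a$ approaches the largest value that can always be guaranteed.

### 1.1 Our results

Throughout, $S_n$ is a sum of $n$ independent uniform signs, and $\asymp$ means equality up to positive absolute constant factors.

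We begin in the setting of (1.1). For $0\le\varepsilon\le1$, put

$$\beta_N(\varepsilon)=\mathrm{Prob}\{S_N^2\le1+\varepsilon(N-1)\}\asymp\sqrt\varepsilon+N^{-1/2}.$$

Theorem 3.1 shows that, once $N$ exceeds an absolute constant,

$$\mathrm{Prob}\Big\{W\ge\Big(\frac12+\frac{1-\varepsilon}{2N}\Big)w(E)\Big\}\ge\frac{\beta_N(\varepsilon)}{18}. \tag{1.2}$$

With a smaller absolute factor, this holds for every $N$. For the complete graph with unit weights, the left side equals $\beta_N(\varepsilon)$. In particular, for large $N$, inequality (1.1) holds with 0.46 in place of 0.0036, and fails with 0.5. We do not determine the best factor in (1.2), but we show that it is at most $1/8$.

Our main results concern simple unweighted graphs with $m\ge1$ edges. Let

$$t(m)=\frac{\sqrt{8m+1}-1}{4},\qquad p_\varepsilon(G)=\mathrm{Prob}\Big\{W\ge\frac m2+(1-\varepsilon)\frac{t(m)}2\Big\}.$$

The theorem of Edwards [7] says that $p_0(G)>0$, and its threshold is tight for complete graphs of odd order. Let

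$$k(G)=\min_{K\subseteq V}\Big|E\,\triangle\binom K2\Big|$$

be the edit distance from $G$ to a clique with isolated vertices. Theorem 3.4 states that, for every such graph and every $\varepsilon\in[0,1]$,

$$p_\varepsilon(G)\asymp\sqrt\varepsilon+\Big(\frac{k(G)+1}{m}\Big)^{1/4}. \tag{1.3}$$

Thus a uniformly random cut attains the Edwards bound with probability at least a constant times $m^{-1/4}$.

In Section 4 we solve the extremal problem exactly for large $N$. Let $H_n$ be obtained from $K_n$ by adding two nonadjacent vertices, both joined to the same two vertices of $K_n$. For large odd $N$, every simple graph on $N$ vertices has at least

$$\binom{N-3}{(N-5)/2}$$

cuts that attain the Edwards bound, with equality only for $H_{N-2}$. This is asymptotically one eighth of the number for $K_N$. Theorem 4.3 also covers large even $N$.

### 1.2 Related Literature

The size of the largest cut as a function of $m$ has been studied extensively; see Alon [1] and Bollobás and Scott [6]. The existence of one cut of weight at least $(\frac12+\frac1{2N})w(E)$ is folklore, and follows by averaging over bisections.

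The closest counting result is (1.1). Related fourth moment bounds are due to Alon, Gutin and Krivelevich [2] and to Veraar [12]. Such arguments give a constant proportion of cuts at a small multiple of the standard deviation, which falls short of the extremal threshold. We know of no earlier determination of the number of cuts that reach this threshold.

For unweighted graphs, the limit laws of the standardized variable $W$ were studied by Bhattacharya, Diaconis and Mukherjee [5], and classified by Bhattacharya, Das, Mukherjee and Mukherjee [4]. Lemma 3.3 uses the same spectral point of view. Limit laws do not decide our problem, because all graphs with $k(G)=o(m)$ have the same limit, and the Edwards threshold is the endpoint of its support.

Two of our tools adapt known ideas. Complex hypercontractivity was used to compare moments of homogeneous chaos by Ivanisvili and Tkocz [10], among others. We differentiate it at the exponent 2, as in the Hirschman–Beckner entropy inequality [3]. We also compare a slice of the cube with the whole cube, by means of harmonic polynomials and a coupling. A general theory of this kind is due to Filmus and Mossel [8], and we prove the case that we need.

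## 2 Moment Inequalities for Quadratic Polynomials

We write $y_+=\max(y,0)$ and $y_-=(-y)_+$. The variables $X_v$ are independent uniform signs.

**Lemma 2.1.** *Let $Y$ be a real polynomial of degree at most two in independent uniform signs, with $\mathsf E[Y]=0$. Then*

$$\mathsf E[Y_+]\ge\frac{\|Y\|_2}{3e},\qquad \mathsf E[Y_+^2]\le\gamma\,(\mathsf E[Y_+])^2,\qquad\text{where }\gamma=\frac{9e}{\ln4}<17.65.$$

*Proof.* Assume that $Y$ is multilinear and $\|Y\|_2=1$. Multiplying its linear part by a new sign does not change its law, so we may take $Y$ homogeneous of degree two.

Let $1<p\le2$ and $p'=p/(p-1)$. Beckner's inequality on the cube [3] states that multiplying each monomial of degree $d$ by $(i\sqrt{p-1})^d$ is a contraction from $L^p$ to $L^{p'}$. Hence $(p-1)\|Y\|_{p'}\le\|Y\|_p$. Equality holds at $p=2$, and differentiating there gives

$$\mathsf E[Y^2\ln|Y|]\le1.$$

Put $a=\mathsf E[Y_+]=\mathsf E[Y_-]$ and $\lambda=\mathsf E[Y_+^2]\in(0,1)$. Jensen's inequality for the density $Y_+^2/\lambda$ gives $\mathsf E[Y_+^2\ln Y_+]\ge\lambda\ln(\lambda/a)$, and similarly for $Y_-$. Therefore

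$$1+\ln a\ge\lambda\ln\lambda+(1-\lambda)\ln(1-\lambda)\ge\lambda\ln\tfrac23+(1-\lambda)\ln\tfrac13.$$

Thus $a\ge2^\lambda/(3e)$, and $\lambda/a^2\le9e^2\lambda4^{-\lambda}\le9e/\ln4$. □

Next we pass to slices. Let $n\ge4$, $s\equiv n\pmod2$ and $s^2\le n$. Let $x$ be uniform on $\{x\in\{\pm1\}^n:\sum_ix_i=s\}$, and let $y$ be a vector of independent uniform signs, independent of $x$. Newton's identities give

$$\begin{aligned}\rho_2&:=\mathsf E[x_1x_2]=\frac{s^2-n}{n(n-1)},\\ \rho_4&:=\mathsf E[x_1x_2x_3x_4]=\frac{s^4-(6n-8)s^2+3n(n-2)}{n(n-1)(n-2)(n-3)}.\end{aligned} \tag{2.1}$$

In particular, $|\rho_2|\le2/n$ and $\rho_4=O(n^{-2})$.

Call a polynomial

$$F=\sum_{i<j}b_{ij}x_ix_j+\sum_ia_i(y)x_i+q(y)$$

*reduced* if it has the following three properties:

- $\sum_{j\ne i}b_{ij}=0$ for each $i$, where $b_{ji}=b_{ij}$;
- the $a_i$ are affine functions whose sum is zero;
- $q$ is multilinear of degree at most two, with no constant term.

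Let $|F|$ denote the Euclidean norm of the coefficient vector of $F$.

On the slice, every polynomial of degree at most two is a constant plus a reduced polynomial. To see this, let $w_{ij}$ be its coefficient of $x_ix_j$, and let $b$ be the orthogonal projection of $w$ onto the arrays with zero row sums. Then $w_{ij}-b_{ij}=u_i+u_j$ for some vector $u$, and

$$\sum_{i<j}(u_i+u_j)x_ix_j=\sum_iu_i(sx_i-1).$$

Now subtract from the resulting $a_i$ their average $\bar a$, and add $s\bar a$ to $q$.

The vertex–edge incidence matrix $M$ of $K_n$ satisfies $MM^{\mathsf T}\succeq(n-2)I$. So if $r_i$ are the row sums of $w$, this construction gives

$$\sum_{i<j}b_{ij}^2\ge\sum_{i<j}w_{ij}^2-\frac1{n-2}\sum_ir_i^2. \tag{2.2}$$

**Lemma 2.2.** *Every reduced polynomial $F$ has mean zero. There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $s^2\le n$, then*

$$\mathrm{Prob}\{F\le-|F|/1000\}\ge1/18.$$

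*Proof.* Assume $|F|=1$. All error terms below are uniform as $n\to\infty$. The zero-sum conditions imply that the three parts of $F$ have mean zero and are orthogonal. They also give

$$\mathsf E[F^2]=(1-2\rho_2+\rho_4)\sum_{i<j}b_{ij}^2+(1-\rho_2)\sum_i\mathsf E[a_i^2]+\mathsf E[q^2]=1+o(1).$$

Generate $x$ from a uniform $\xi\in\{\pm1\}^n$ by flipping $|\sum_i\xi_i-s|/2$ coordinates, chosen uniformly among those whose sign is in excess. The law of $(\xi,x)$ is invariant under permutations of the coordinates. So, given $x$, the expected number of flips is at most $\sqrt n$. Each sign occurs at least $(n-\sqrt n)/2$ times in $x$, whence $\mathrm{Prob}\{\xi_i\ne x_i\mid x\}=o(1)$. By the same symmetry,

$$\mathsf E[\xi_i\mid x]=\alpha+\lambda_1x_i,\qquad \mathsf E[\xi_i\xi_j\mid x]=\alpha'+\alpha''(x_i+x_j)+\lambda_2x_ix_j,$$

where the coefficients depend only on $n$ and $s$, and $\lambda_1,\lambda_2=1+o(1)$. Define

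$$Y=\lambda_2^{-1}\sum_{i<j}b_{ij}\xi_i\xi_j+\lambda_1^{-1}\sum_ia_i(y)\xi_i+q(y).$$

Then $\mathsf E[Y\mid x,y]=F$ and $\mathsf E[Y^2]=1+o(1)$. It follows that $\mathsf E[(Y-F)^2]=\mathsf E[Y^2]-\mathsf E[F^2]=o(1)$.

Apply Lemma 2.1 to $-Y$. For large $n$, we find that $a=\mathsf E[F_-]$ satisfies $a\ge1/9$ and $\mathsf E[F_-^2]\le(\gamma+o(1))a^2$. By the Cauchy–Schwarz inequality,

$$\mathrm{Prob}\{F_-\ge10^{-3}\}\ge\frac{(a-10^{-3})^2}{\mathsf E[F_-^2]}\ge\frac{0.991^2}{\gamma+o(1)}>\frac1{18}.\qquad\square$$

The last inequality of this section will identify the extremal graph. For an integer $y$, put $\ell(y)=\lfloor\sqrt{2y_+}\rfloor$.

**Lemma 2.3.** *Let $H$ be a simple graph with $k\ge1$ edges, and let $Y=\sum_{uv\in E(H)}\sigma_{uv}X_uX_v$ with $\sigma_{uv}=\pm1$. Then*

$$\mathsf E[\ell(Y)]\ge\tfrac14.$$

*Equality holds exactly when the edges of $H$ form a four-cycle and $\prod\sigma_{uv}=1$.*

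*Proof.* Delete the isolated vertices. Put $\mu=\mathsf E|Y|=2\mathsf E[Y_+]$ and $\mu_d=\mathsf E|S_d|$. Thus $\mu_1=\mu_2=1$, $\mu_3=\mu_4=3/2$, and $\mu_d\ge15/8$ for $d\ge5$.

Let $A,B$ be disjoint vertex sets, and let $d_u$ be the number of neighbors of $u$ in $B$. We claim that

$$\mu\ge\mathsf E\Big|\sum_{u\in A}\mu_{d_u}X_u\Big|. \tag{2.3}$$

Average $Y$ over the signs outside $A\cup B$, and then take its odd part with respect to flipping all of $A$. Neither step increases the $L^1$ norm. What remains is $\sum_{u\in A}X_uL_u$, where $L_u$ is a signed sum of $d_u$ signs indexed by $B$. This has the law of $\sum_uX_u|L_u|$, and averaging over the signs in $B$ proves (2.3).

The right side of (2.3) is nondecreasing in each coefficient. Taking $A$ to be a single vertex shows that $\mu\ge\mu_d$ whenever $H$ has a vertex of degree $d$.

From now on, let $(A,B)$ be a maximum cut of $H$. More than $k/2$ edges cross it, and every vertex has a neighbor on the other side.

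*Case 1: $k\ge16$.* At least nine edges cross. If one side has five or more vertices, then $\mu\ge15/8$ by (2.3). Otherwise $|A|\ge3$ and some $u\in A$ has $d_u\ge3$, so

$$\mu\ge\mathsf E\big|\tfrac32X_1+X_2+X_3\big|=\tfrac74.$$

In both cases $a=\mathsf E[Y_+]\ge7/8$.

For integers $y\ge0$ we have $\ell(y)\ge\sqrt{2y+1}-1=y\psi(y)$, where $\psi(y)=2/(1+\sqrt{1+2y})$ is convex and decreasing. Jensen's inequality for the density $Y_+/a$, followed by Lemma 2.1, gives

$$\mathsf E[\ell(Y)]\ge a\,\psi\big(\mathsf E[Y_+^2]/a\big)\ge a\,\psi(18a)=\frac{\sqrt{1+36a}-1}{18}>\frac14.$$

*Case 2: $k\le15$ and $\mu\ge3/2$.* For integers $1\le y\le15$ we have $\ell(y)\ge y/3$, with equality only at 12 and 15. Hence $\mathsf E[\ell(Y)]\ge\mu/6\ge1/4$.

Suppose that equality holds. Then every positive value of $Y$ is at least 12. Also $\mu=3/2$, so all degrees are at most four, and flipping one sign changes $Y$ by at most 8. No sequence of flips could then lead from a positive value of $Y$ to a negative one, which is absurd.

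*Case 3: $k\le15$ and $\mu<3/2$.* By (2.3), $|A|,|B|\le2$ and all degrees are at most two. So $H$ is a forest with at most three edges, a triangle, or a four-cycle.

For a forest, $Y$ has the law of $S_k$, and $\mathsf E[\ell(Y)]\ge1/2$. For a triangle, the expectation is $1/2$ or $3/4$. For a four-cycle with sign product $-1$, we have $Y=\pm2$ and the expectation is 1. With sign product $+1$, the variable $Y$ takes the values $-4,0,4$ with probabilities $\frac18,\frac34,\frac18$, and the expectation is $1/4$. □

## 3 Small Deviation Bounds for Random Cuts

Let the sign $X_v$ specify the side of the vertex $v$. Then

$$W=\frac{w(E)-Q}{2},\qquad\text{where } Q=\sum_{uv\in E}w_{uv}X_uX_v.$$

We shall use the standard binomial estimates

$$\max_s\mathrm{Prob}\{S_n=s\}=O(n^{-1/2}),\qquad \mathrm{Prob}\{S_n^2\le L\}\asymp\sqrt{L/n}\quad(1\le L\le n). \tag{3.1}$$

**Theorem 3.1.** *Inequality (1.2) holds for every graph with $N\ge n_0$ vertices and nonnegative weights, and every $\varepsilon\in[0,1]$. With a smaller positive absolute constant in place of $1/18$, it holds for all $N\ge2$. Moreover:*

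*1) For $K_N$ with unit weights, the left side of (1.2) equals $\beta_N(\varepsilon)$. It is zero if $N$ is odd and $\varepsilon<0$.*

*2) The factor $1/18$ cannot be replaced by a number above $1/8$, however large $n_0$ is taken.*

*Proof.* Let $S=\sum_vX_v$. The event in (1.2) is $Q\le-(1-\varepsilon)w(E)/N$. If $s^2\le1+\varepsilon(N-1)$, then

$$\mathsf E[Q\mid S=s]=\frac{s^2-N}{N(N-1)}\,w(E)\le-(1-\varepsilon)\frac{w(E)}N.$$

On each such slice, $Q$ is at most its conditional mean with probability at least $1/18$ if $N\ge n_0$, by Lemma 2.2. If $N<n_0$, this probability is at least $2^{-n_0}$. Summing over $s$ proves both lower bounds.

Statement 1) follows from $Q=(S^2-N)/2$. For 2), take $N\ge5$ odd and $\varepsilon=0$, and double the weights on one four-cycle of $K_N$. With $R=(X_1+X_2)(X_3+X_4)$, the event becomes

$$\frac{S^2-1}{2}+R+\frac4N\le0.$$

It holds exactly when $S^2=1$ and $R=-4$, which has probability $(\frac18+o(1))\beta_N(0)$. □

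By the central limit theorem, $\beta_N(0.08)$ tends to a limit larger than $0.22$. Since $0.22/18>0.012$, this gives the constant 0.46 stated in the introduction.

In the rest of the paper, $G$ is simple and unweighted, with $m\ge1$ edges. Choose a set $K$ attaining $k=k(G)$, and put $n=|K|$ and $S=\sum_{i\in K}X_i$. Call a nonadjacent pair inside $K$ *missing*, and call an edge not contained in $K$ *extra*. Then

$$Q=\frac{S^2-n}2+R,\qquad R=\sum_{uv\text{ extra}}X_uX_v-\sum_{uv\text{ missing}}X_uX_v,$$

and $R$ has $k$ terms. Consequently,

$$p_\varepsilon(G)=\mathrm{Prob}\{S^2+2R\le\Lambda\},\qquad\Lambda=n-2(1-\varepsilon)t(m). \tag{3.2}$$

**Lemma 3.2.** *There are absolute constants $\delta>0$ and $m_0$ such that (1.3) holds whenever $m\ge m_0$, $k\le\delta m$ and $\varepsilon\in[0,1]$.*

*Proof.* Take $\delta=10^{-9}$ and $m_0$ large. Since $|m-\binom n2|\le k$, we have $n\ge\max(n_0,30)$, $n^2/8\le m\le n^2$ and $k\le\delta n^2$. Also $t(\binom n2)=(n-1)/2$ and $t'(z)=(8z+1)^{-1/2}$, so

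$$|\Lambda-1-\varepsilon(n-1)|\le2k/n. \tag{3.3}$$

*Lower bound.* Condition on $S=s$, where $s^2\le n$. Write $R=c_s+F$ with $F$ reduced, using the construction of Section 2. If $r$ pairs are missing, then $c_s=-r\rho_2\le2k/n$. We claim that

$$|F|^2\ge k/4. \tag{3.4}$$

There are three kinds of terms to consider. First, each edge with both ends outside $K$ contributes 1 to $|F|^2$.

Second, a vertex $v\notin K$ has $d_v\le n/2$ neighbors in $K$, since adding it to $K$ cannot reduce the edit distance. The monomials $x_iy_v$ therefore contribute $d_v(1-d_v/n)\ge d_v/2$.

Third, a vertex $i\in K$ lies in $r_i\le(n-1)/2$ missing pairs, since removing it cannot reduce the edit distance. At most $20r/n$ vertices have $r_i>n/10$, and these span at most $200r^2/n^2\le200\delta r$ pairs. Thus

$$\sum_ir_i^2=\sum_{ij\text{ missing}}(r_i+r_j)\le0.6nr+200\delta nr\le0.7nr.$$

By (2.2) and $n\ge30$, the monomials $x_ix_j$ contribute at least $r/4$. This proves (3.4).

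By Lemma 2.2, we have $R\le2k/n-\sqrt k/2000$ with conditional probability at least $1/18$. Our choice of $\delta$ gives $6k/n\le\sqrt k/2000$. Hence (3.2) and (3.3) yield

$$p_\varepsilon(G)\ge\frac1{18}\,\mathrm{Prob}\Big\{S^2\le\min\Big(n,\;1+\varepsilon(n-1)+\frac{\sqrt k}{2000}\Big)\Big\}.$$

The lower bound follows from (3.1) and $m\asymp n^2$.

*Upper bound.* Put $L=1+\varepsilon n+\sqrt k$, so that $\Lambda\le L$. The event in (3.2) implies that $S^2\le2L$ or $|R|\ge S^2/4$.

Given $S=s$, the product of the monomials of two distinct pairs $e,f$ has mean zero unless $e\triangle f\subseteq K$. In that case its mean is $\rho_2$ if the pairs meet, and $\rho_4$ if they do not. For $s^2\le n$, it follows that

$$\mathsf E[R^2\mid S=s]\le k\big(1+2n|\rho_2|+n^2|\rho_4|\big)=O(k).$$

Apply Chebyshev's inequality on each slice with $2L<s^2\le n$. For $S^2>n$, use the unconditional identity $\mathsf E[R^2]=k$. We obtain

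$$p_\varepsilon(G)\le\mathrm{Prob}\{S^2\le2L\}+O(n^{-1/2})\sum_{s^2>2L}\frac k{s^4}+\frac{16k}{n^2}=O\big(\sqrt{L/n}\big),$$

because $k\le L^2$ and $k\le n^2$. This is the required upper bound. □

The next lemma handles graphs that are far from a clique. Its proof is in the appendix.

**Lemma 3.3.** *If a sequence of graphs satisfies $m\to\infty$ and $\mathrm{Prob}\{Q\le-\sqrt{m/2}\}\to0$, then $k(G)=o(m)$.*

**Theorem 3.4.** *For every simple graph $G$ with $m\ge1$ edges and every $\varepsilon\in[0,1]$,*

$$p_\varepsilon(G)\asymp\sqrt\varepsilon+\Big(\frac{k(G)+1}{m}\Big)^{1/4}.$$

*Proof.* By Lemma 3.2, we may assume that $m<m_0$ or $k>\delta m$. Since $k+1\le m$, the right side is then of order 1. So it suffices to bound $p_0(G)$ away from zero on this class.

Suppose that $p_0(G)\to0$ along a sequence in the class. A graph has at most $2m$ nonisolated vertices, so the theorem of Edwards gives $p_0(G)\ge2^{-2m}$. Hence $m\to\infty$. Since $t(m)\le\sqrt{m/2}$, Lemma 3.3 gives $k=o(m)$, a contradiction. □

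Let $\Delta(m)=\min_n|m-\binom n2|$. The least value of $k(G)$ among graphs with $m$ edges is $\Delta(m)$, which gives the following.

**Corollary 3.5.** *Among simple graphs with $m\ge1$ edges, the minimum of $p_0(G)$ is of order $((\Delta(m)+1)/m)^{1/4}$.*

The worst case therefore oscillates between the orders $m^{-1/4}$ and $m^{-1/8}$.

## 4 Application: The Extremal Graph

In this section $\varepsilon=0$. For odd $n\ge5$, define

$$q_n=\frac18\Big(1-\frac1n\Big)\mathrm{Prob}\{S_n^2=1\}=2^{-n-1}\binom{n-1}{(n-3)/2}.$$

Then

$$q_n=\Big(\frac14+o(1)\Big)\sqrt{\frac2{\pi n}},\qquad\frac{q_{n+2}}{q_n}=\frac{n(n+1)}{(n-1)(n+3)}<1. \tag{4.1}$$

**Lemma 4.1.** *Let $n\ge9$ be odd, and suppose that $E$ is the disjoint union of the edge sets of a clique $K$ of order $n$ and a four-cycle. Then $p_0(G)\ge q_n$, with equality exactly when $G$ is $H_n$ up to isolated vertices.*

*Proof.* Use (3.2) with this clique. As $m=\binom n2+4$, we have $1-8/n\le\Lambda<1$. Since $R\in\{-4,0,4\}$ and $S$ is odd, the event in (3.2) is $\{S^2=1,\ R=-4\}$.

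If the cycle has at most one vertex in $K$, then $R$ is independent of $S$. In this case $p_0(G)=\frac18\mathrm{Prob}\{S^2=1\}>q_n$.

Otherwise the cycle meets $K$ in exactly two opposite vertices $u,v$, and the graph is $H_n$. By (2.1),

$$\mathrm{Prob}\{R=-4\mid S^2=1\}=\tfrac14\mathrm{Prob}\{X_u=X_v\mid S^2=1\}=\tfrac18\big(1-\tfrac1n\big).\qquad\square$$

**Lemma 4.2.** *Consider a sequence of graphs with $k$ bounded, $n\to\infty$, and*

$$p_0(G)\le\Big(\frac14+o(1)\Big)\sqrt{\frac2{\pi n}}. \tag{4.2}$$

*Then all but finitely many of them have the form described in Lemma 4.1.*

*Proof.* Up to isomorphism, there are finitely many possibilities for the signed graph of $R$ with its vertices in $K$ marked. We may therefore assume that this marked graph and the parity of $n$ are constant along the sequence.

For fixed $s\equiv n\pmod2$, we have $\mathrm{Prob}\{S=s\}\sim\sqrt{2/(\pi n)}$. Conditionally on $S=s$, the boundedly many signs in $R$ converge in law to independent uniform signs.

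If $k=0$, then $p_0(G)=\mathrm{Prob}\{S^2\le1\}$, which contradicts (4.2). So $k\ge1$. By (3.3), $\Lambda\to1$, and so the event in (3.2) eventually contains $\{S^2\le-2R\}$. Let $h(y)$ count the integers $s\equiv n\pmod2$ with $s^2\le2y$. Then

$$p_0(G)\ge\big(\mathsf E[h(-R)]-o(1)\big)\sqrt{\frac2{\pi n}}.$$

For either parity we have $h\ge\ell$. By (4.2) and Lemma 2.3, the terms of $R$ form a four-cycle with sign product 1. In particular, $\mathrm{Prob}\{R=0\}=3/4$.

If $n$ were even, then $h(0)=1$ would contradict (4.2). Hence $n$ is odd.

The number of missing pairs is even, because the sign product is 1. If it were positive, then $m\le\binom n2$ and $\Lambda\ge1$. The event in (3.2) would contain $\{S^2=1,\ R=0\}$, again contradicting (4.2). Thus all four terms are extra edges. □

**Theorem 4.3.** *Let $N$ be sufficiently large, and let $\nu$ be the largest odd integer with $\nu\le N-2$. Every simple graph with $N$ vertices and $m$ edges has at least*

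$$2^{N-\nu-2}\binom{\nu-1}{(\nu-3)/2}$$

*cuts of size at least $\frac m2+\frac{\sqrt{8m+1}-1}{8}$. Equality holds exactly for $H_\nu$ when $N$ is odd, and for $H_\nu$ with one isolated vertex when $N$ is even.*

*Proof.* The displayed number is $2^{N-1}q_\nu$, and the stated graph attains it by Lemma 4.1. Consider any sequence of graphs with $N\to\infty$ that have at most this many such cuts. Then $m\ge1$ and $p_0(G)\le q_\nu$. It suffices to show that all but finitely many of these graphs are the stated one.

By Theorem 3.4 and (4.1), $(k+1)/m=O(N^{-2})$. Since $m\le N^2/2$, the distance $k$ is bounded and $m\to\infty$. Hence $n\to\infty$. As $n\le N$, condition (4.2) holds.

By Lemma 4.2, the graph eventually has the form described in Lemma 4.1. Its four-cycle has at least two vertices outside the odd clique, so $n\le\nu$. Lemma 4.1 and (4.1) now give

$$q_\nu\ge p_0(G)\ge q_n\ge q_\nu.$$

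Equality throughout forces $n=\nu$, and forces $G$ to be $H_\nu$ up to isolated vertices. □

The proof does not give an explicit value of $N$ from which Theorem 4.3 holds.

## A Proof of Lemma 3.3

It suffices to show that every subsequence has a further subsequence along which $k=o(m)$.

*Step 1: the maximum degree is $o(m)$.* Suppose instead that some degree is at least $\theta m$, for a fixed $\theta\in(0,1]$. Then there are at least $\theta m$ nonisolated vertices. By Turán's theorem, they contain an independent set $U$ with $|U|\ge\theta^2m/3$. Write

$$Q=Q_0+\sum_{u\in U}X_uL_u,$$

where $Q_0$ and the integers $L_u$ depend only on the signs outside $U$.

Each $L_u$ is nonzero with probability at least $1/2$. So with probability at least $1/3$, at least $|U|/4$ of them are nonzero. Also $\mathrm{Prob}\{|Q_0|>3\sqrt m\}\le1/9$. Condition on signs outside $U$ for which at least $|U|/4$ of the $L_u$ are nonzero and $|Q_0|\le3\sqrt m$. These sign patterns have total probability at least $2/9$.

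Fix an integer $r$. For large $m$, split the nonzero terms into $r$ groups, each of size at least $|U|/(8r)$. The group sums are independent and symmetric, and each has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, each is at most $-\frac12\sqrt{|U|/(8r)}$ with probability at least $3/32$.

If $r=r(\theta)$ is large enough and all these events occur, the group sums total at most $-4\sqrt m$. Thus

$$\mathrm{Prob}\{Q\le-\sqrt m\}\ge\tfrac29\big(\tfrac3{32}\big)^r,$$

contrary to the hypothesis.

*Step 2: the largest eigenvalue is $(1+o(1))\sqrt{2m}$.* We use the invariance principle of [11]. For multilinear polynomials of bounded degree and variance one whose maximum influence tends to zero, it says that replacing the signs by standard Gaussians changes the distribution function by $o(1)$ uniformly. The influence of $v$ on $Q/\sqrt m$ is $\deg(v)/m$, so the principle applies by Step 1.

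Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of the adjacency matrix $A$, in order of decreasing absolute value, with $\lambda_1>0$. Their sum is zero, and the sum of their squares is $2m$. The Gaussian version of $Q/\sqrt{m/2}$ therefore has the law of

$$\sum_i\frac{\lambda_i}{\sqrt{2m}}(g_i^2-1),$$

where $g_0,g_1,\ldots$ are independent standard Gaussians.

Pass to a subsequence on which $\lambda_i/\sqrt{2m}\to\theta_i$ for each $i$. By the central limit theorem for the terms with small coefficients, these sums converge in law to

$$T=\tau g_0+\sum_i\theta_i(g_i^2-1),\qquad\tau^2=2\Big(1-\sum_i\theta_i^2\Big).$$

The hypothesis and the portmanteau theorem give $\mathrm{Prob}\{T<-1\}=0$. This forces $\tau=0$ and $\theta_i\ge0$ for all $i$.

The sum of the first $j$ terms has essential infimum $-\sum_{i\le j}\theta_i$, and the remainder is independent with mean zero. Hence $\sum_i\theta_i\le1=\sum_i\theta_i^2$, which gives $\theta_1=1$.

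*Step 3: finding the clique.* Put $\lambda=\lambda_1$, and take a nonnegative eigenvector $u$ for $\lambda$ with $\sum_iu_i^2=\lambda$. By Step 2,

$$\sum_{i,j}(A_{ij}-u_iu_j)^2=2m-\lambda^2=o(\lambda^2).$$

Choose independent vertices $I,J$, each equal to $i$ with probability $u_i^2/\lambda$. Then

$$\mathsf E\Big[\Big(\frac{A_{IJ}}{u_Iu_J}-1\Big)^2\Big]\to0.$$

Thus $A_{IJ}=1$ with probability tending to one, and $u_Iu_J\to1$ in probability. For $0<\eta<1$, independence gives

$$\mathrm{Prob}\{u_I>1+\eta\}^2\le\mathrm{Prob}\{u_Iu_J>1+\eta\}\to0,$$

and likewise $\mathrm{Prob}\{u_I<1-\eta\}\to0$.

Let $\eta\to0$ slowly enough that the set $K=\{i:|u_i-1|\le\eta\}$ satisfies $\mathrm{Prob}\{I\in K\}\to1$. Every vertex of $K$ has probability $(1+o(1))/\lambda$. So $|K|=(1+o(1))\lambda$, and the number $e(K)$ of edges inside $K$ is $(1+o(1))\lambda^2/2$. Finally,

$$k(G)\le m+\binom{|K|}2-2e(K)=o(m).\qquad\square$$
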